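\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{hyp}{Hypothesis}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\subg}{subg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\hL}{\widehat{\Lambda}}

\title{A Short Proof of Exact Clustering\\ through Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Royer's exact recovery theorem for the corrected semidefinite relaxation of $K$-means. One matrix identity yields optimality, uniqueness and adaptation to an unknown number of groups, and the probabilistic part needs only three elementary tail bounds. The theorem cannot be proved exactly as printed: it is false when the means vary inside a group and the group sizes are very unequal. We replace the one faulty term and show that its replacement is necessary. Our result implies the printed one for all mixture models, and for every family of partitions on which the printed one is true.
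\end{abstract}

\section{Introduction}

The goal of point clustering is to sort observations $X_1,\dots,X_n\in\R^p$ into $K$ homogeneous groups. The $K$-means criterion is the usual starting point, and Peng \& Wei \cite{pengwei} relaxed it into a semidefinite program. Both are biased when the noise level varies across the sample. Royer \cite{royer}, adapting work of Bunea \textit{et al.} \cite{pecok} on variable clustering, corrects the diagonal of the Gram matrix. His main theorem gives a separation condition under which the corrected program returns the true partition, for anisotropic subgaussian noise in any dimension.

Several routes to such guarantees are known. The proof in \cite{royer} splits the objective into a signal and five error terms. It imports from \cite{pecok} a perturbation inequality, a uniqueness lemma and a trace inequality. Giraud \& Verzelen \cite{gv} reach the mixture case through a finer partial recovery bound; they assume independent coordinates after whitening, and quote \cite{royer} for the correction. Chen \& Yang \cite{cyhw} extend that approach to Hilbert spaces, assuming equal covariance traces and concentration of the squared norms. Another line of work builds dual certificates for the uncorrected program \cite{awasthi,iguchi,li}, and obtains sharp constants for isotropic Gaussian mixtures \cite{cycut,jchen}.

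In this work we argue from the identity
\begin{equation}\label{key}
B+P-BP-PB=(B-P)^2+(B-B^2),
\end{equation}
where $P$ is the projection encoding the true partition and $B$ is any feasible matrix. Both terms on the right are positive semidefinite. In a few lines (Lemma~\ref{lem:det}) this replaces all three imported results, with no dual certificate and no separate argument for uniqueness. It does not use the trace constraint, so known and unknown $K$ are handled together. Our second simplification is to compare the correction with the realized squared norms of the noise rather than their expectations. These norms then need not concentrate. The only outside result used in the proof is the standard net bound for operator norms.

Some ingredients are borrowed. The two norms in which we measure the noise come from \cite{pecok}, and the choice of test direction in Lemma~\ref{lem:corr} from \cite{pecok,royer}. The shift by a multiple of the identity is the trace multiplier of the dual approach. Drawing curvature from $0\preccurlyeq B\preccurlyeq I$ is familiar from sparse PCA \cite{vu}, and Gram matrices with deleted diagonal appear in \cite{ndaoud,afw}. The tail bounds of Appendix~\ref{app:subg} and their proofs are standard \cite{hkz,rv,cyhw}.

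\medskip\noindent
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and set $0/0:=0$. The symbol $\lesssim$ hides an absolute constant. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $|\cdot|_{op}$, $|\cdot|_F$ and $|\cdot|_\infty$ are the operator norm, the Frobenius norm and the largest absolute entry, $\langle A,B\rangle=\tr(A^TB)$, and $\succcurlyeq$ is the semidefinite order.

\section{The probabilistic model}

We keep the model of \cite{royer}. Write $X_a=\nu_a+E_a$ with $\nu_a=\E X_a$.

\begin{definition}
For a centered random vector $U$ and $\Sigma\succcurlyeq0$, we write $U\sim\subg(\Sigma)$ if $\E e^{\langle x,U\rangle}\leqslant e^{x^T\Sigma x/2}$ for all $x$.
\end{definition}

\begin{hyp}\label{hyp}
The $E_a$ are independent and $E_a\sim\subg(\Sigma_a)$. There are a partition $\cG=\{G_1,\dots,G_K\}$ of $[n]$ with $K\geqslant2$, centers $\mu_1,\dots,\mu_K$ and a radius $\delta\geqslant0$ such that
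\[
|\nu_a-\mu_k|\leqslant\delta\quad\text{for }a\in G_k,\qquad \Delta:=\min_{k\neq l}|\mu_k-\mu_l|>4\delta .
\]
\end{hyp}

\noindent
This hypothesis is in force throughout. Mixture models have $\delta=0$. Let $m$ and $M$ be the smallest and largest group sizes, and write $a\sim b$ when $a$ and $b$ share a group. The noise is measured by
\[
\sigma^2:=\max_a|\Sigma_a|_{op},\qquad \cV^2:=\max_a|\Sigma_a|_F,\qquad \gamma^2:=\max_a\tr\Sigma_a .
\]
We need one more quantity, the spread of the means inside a group. With $r_a:=\nu_a-\mu_k$ for $a\in G_k$, it is
\begin{equation}\label{omega}
\omega^2:=\max_k\Big|\sum_{a\in G_k}r_ar_a^T\Big|_{op}\leqslant M\delta^2 .
\end{equation}

\section{Exact recovery of the partition}

Let $P_{ab}:=1/|G_k|$ if $a,b\in G_k$, and $P_{ab}:=0$ if $a\not\sim b$. This orthogonal projection, called $B^*$ in \cite{royer}, determines $\cG$. It belongs to both of the sets
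\[
\cC:=\{B\in\R_+^{n\times n}: B=B^T,\ B\succcurlyeq0,\ B1_n=1_n\},\qquad \cC_K:=\{B\in\cC:\tr B=K\}.
\]
Let $\hL:=(\langle X_a,X_b\rangle)_{a,b}$ be the Gram matrix. The correction is built from the dissimilarity
\[
V(a,b):=\max_{c,d\notin\{a,b\}}\frac{|\langle X_a-X_b,X_c-X_d\rangle|}{|X_c-X_d|}.
\]
Given $a$, let $b_1$ minimize $V(a,\cdot)$ over $[n]\setminus\{a\}$ and let $b_2$ minimize it over $[n]\setminus\{a,b_1\}$, with ties broken arbitrarily. Let $\hG$ be diagonal with $\hG_{aa}:=\langle X_a-X_{b_1},X_a-X_{b_2}\rangle$. Royer's estimator solves
\begin{equation}\label{sdp}
\max_{B\in\cC_K}\ \langle\hL-\hG,B\rangle .
\end{equation}
Theorem~1 of \cite{royer} asserts that, for $m>2$, the solution is $P$ with probability $1-O(1/n)$ as soon as
\begin{equation}\label{printed}
m\Delta^2\geqslant c_0\Big(\sigma^2(n+m\log n)+\cV^2\sqrt{n+m\log n}+\gamma(\sigma\sqrt{\log n}+\delta)+m\delta^2+\sqrt n\,\delta^2\Big),
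\end{equation}
where $c_0$ is an absolute constant. The last term is too small in general.

\begin{proposition}\label{prop:counter}
Let $\cG$ be any partition with $K\geqslant2$, $m\geqslant3$ and $M\geqslant4$, and let $\Delta>4\delta>0$. There is a noiseless sample in $\R$ satisfying Hypothesis~\ref{hyp}, with $\omega^2=M\delta^2$, for which $P$ does not solve \eqref{sdp} if $m\Delta^2\leqslant\omega^2/2$.
\end{proposition}

\noindent
Suppose that $M>\max\{32m,\,2c_0(\sqrt n+m)\}$, as happens for two groups of sizes $3$ and $n-3$ with $n$ large. The choice $m\Delta^2=M\delta^2/2$ then satisfies $\Delta>4\delta$ and \eqref{printed}, yet recovery fails with probability one. The error in \cite[Section~B.2.1]{royer} is the step from $|W|_\infty\leqslant\delta^2$ to $|W|_{op}\leqslant\sqrt n\,\delta^2$, where only $n\delta^2$ follows. Our main result is the printed theorem with $\omega^2$ in place of $\sqrt n\,\delta^2$.

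\begin{theorem}\label{thm:main}
There is an absolute constant $c_1$ such that, if $m>2$ and
\begin{equation}\label{sep}
m\Delta^2\geqslant c_1\Big(\sigma^2(n+m\log n)+\cV^2\sqrt{n+m\log n}+\gamma(\sigma\sqrt{\log n}+\delta)+m\delta^2+\omega^2\Big),
\end{equation}
then $P$ is the unique solution of \eqref{sdp} with probability larger than $1-10/n$.
\end{theorem}

\noindent
\textbf{Strength of the result.} Theorem~\ref{thm:main} gives the printed statement whenever $\omega^2$ is at most a constant times the bracket in \eqref{printed}. By \eqref{omega}, this covers all partitions when $\delta\lesssim\sigma$, and hence all mixture models. It also covers all $\delta$ when $M\lesssim\sqrt n+m$, and hence all balanced partitions. Together with the counterexample, this shows that the printed statement holds with uniform constants on a family of partitions \emph{if and only if} $M/(\sqrt n+m)$ is bounded on that family. When $\omega^2\ll\sqrt n\,\delta^2$, condition \eqref{sep} can be weaker than \eqref{printed}. The role of $\omega$ agrees with the necessary condition of Li \textit{et al.} \cite[Theorem~3.3]{li} for the uncorrected program, and Proposition~\ref{prop:counter} is an elementary instance of that obstruction.

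\medskip\noindent
\textbf{Dependent coordinates.} The proof in \cite{royer} compares $\hG_{aa}$ with $\E|E_a|^2$, using a two-sided Hanson--Wright inequality (Lemma~8 there). Such an inequality needs more than Hypothesis~\ref{hyp}; see the discussion in \cite{cyhw}. For instance, let $E_a=\xi g$ with $g\sim\mathcal N(0,I_p)$ and $\xi$ an independent fair coin in $\{0,1\}$. Then $E_a\sim\subg(I_p)$, but $|E_a|^2$ has mean $p/2$ and vanishes half of the time. We show that $\hG_{aa}$ tracks $|E_a|^2$ itself, so Theorem~\ref{thm:main} holds for the whole class of distributions announced in \cite{royer}.

\section{Adaptation to an unknown number of groups}

When $K$ is unknown, the trace constraint is exchanged for a penalty:
\begin{equation}\label{pen}
\max_{B\in\cC}\ \langle\hL-\hG,B\rangle-\kappa\tr B .
\end{equation}

\begin{theorem}\label{thm:adapt}
There is an absolute constant $c_2$ such that, under the assumptions of Theorem~\ref{thm:main}, the range
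\begin{equation}\label{kappa}
c_2\Big(\sigma^2n+\cV^2\sqrt n+\gamma(\sigma\sqrt{\log n}+\delta)+\delta^2+\omega^2\Big)<\kappa\leqslant \frac{m\Delta^2}{32}
\end{equation}
is nonempty and, with probability larger than $1-10/n$, the matrix $P$ is the unique solution of \eqref{pen} for all $\kappa$ in this range.
\end{theorem}

\noindent
This is Theorem~2 of \cite{royer} with $\delta^2+\omega^2$ in place of $\sqrt n\,\delta^2$. The maximum there is over matrices of integer trace, a subset of $\cC$ containing $P$, so it is covered as well.

\section{Conclusion}

Exact recovery by corrected, relaxed $K$-means rests on the inequality $B\succcurlyeq B^2$, on one-dimensional projections of the noise, and on the off-diagonal part of its Gram matrix. For the squared norms of the noise, a crude upper bound is enough. Royer's separating rate is valid once the within-group spread of the means is measured by $\omega^2$.

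\appendix
\section*{Appendix}

\section{Intermediate results}

\subsection{A generic criterion for exact recovery}

\begin{lemma}\label{lem:det}
Let $A_{ab}=f_a+f_b+W_{ab}-S_{ab}$, where $f\in\R^n$ and $W$ is symmetric negative definite. Suppose that $S_{ab}=0$ for $a\sim b$ and $S_{ab}\geqslant4|WP|_\infty$ for $a\not\sim b$. Then $\langle A,B\rangle<\langle A,P\rangle$ for all $B\in\cC\setminus\{P\}$.
\end{lemma}

\subsection{Concentration of the noise}

From now on $m\geqslant3$, so $n\geqslant6$. For $a\in G_k$ let $Z_a:=X_a-\mu_k=r_a+E_a$, and set
\[
\tau:=\delta+4\sigma\sqrt{\log n},\qquad L:=\tau+2\gamma .
\]
The corrected Gram matrix of the $Z_a$ is $(\langle Z_a,Z_b\rangle)_{a,b}-\hG=H+R+D$, where
\[
H_{ab}:=\langle E_a,E_b\rangle\mathbf 1_{a\neq b},\qquad R_{ab}:=\langle Z_a,Z_b\rangle-\langle E_a,E_b\rangle,\qquad D:=\diag(|E_a|^2)-\hG .
\]
Let $F_{ab}:=R_{ab}\mathbf 1_{a\sim b}$ be the within-group part of $R$.

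\begin{lemma}\label{lem:event}
With probability larger than $1-10/n$, all of the following hold.
\begin{enumerate}
\item[(i)] $|\langle Z_a,y-y'\rangle|\leqslant\tau|y-y'|$ for all $a$ and all $y,y'\in\{\mu_k\}_{k\in[K]}\cup\{\nu_b\}_{b\in[n]}\cup\{X_c\}_{c\neq a}$.
\item[(ii)] $|Z_a|\leqslant L$ for all $a$.
\item[(iii)] $|HP|_\infty\lesssim(\cV^2\sqrt{\log n}+\sigma^2\log n)/\sqrt m$.
\item[(iv)] $|H+F|_{op}\lesssim\cV^2\sqrt n+\sigma^2n+\omega^2$.
\end{enumerate}
\end{lemma}

\subsection{On the correction $\hG$}

\begin{lemma}\label{lem:corr}
If (i) and (ii) hold, then $|R|_\infty\leqslant3\tau^2$ and $|D|_\infty\leqslant90\,\tau L$.
\end{lemma}

\section{Main proofs}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:adapt}: exact recovery}

We work on the event of Lemma~\ref{lem:event}. Let $N:=H+F+D$. For $a\in G_k$ and $b\in G_l$, put $v:=\mu_k-\mu_l$ and $f_a:=|\mu_k|^2/2+\langle\mu_k,Z_a\rangle$. Expanding $\langle\mu_k+Z_a,\mu_l+Z_b\rangle$ gives
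\[
(\hL-\hG)_{ab}=f_a+f_b+N_{ab}-S_{ab},\qquad S_{ab}:=\tfrac12|v|^2+\langle v,Z_a-Z_b\rangle-(R-F)_{ab},
\]
and $S_{ab}=0$ for $a\sim b$.

Multiplying by $P$ averages over groups, so $|FP|_\infty\leqslant|R|_\infty$ and $|DP|_\infty\leqslant|D|_\infty/m$. By (iii), (iv) and Lemma~\ref{lem:corr},
\begin{align*}
|N|_{op}&\lesssim\cV^2\sqrt n+\sigma^2n+\omega^2+\tau L,\\
m|NP|_\infty&\lesssim\cV^2\sqrt{m\log n}+\sigma^2\sqrt m\log n+m\tau^2+\tau L .
\end{align*}
Here $\tau L=\tau^2+2\gamma\tau$ and $\tau^2\lesssim\delta^2+\sigma^2\log n$. Choose $c_2$ so that $|N|_{op}$ is at most the left side of \eqref{kappa}. Then choose $c_1$ so large that \eqref{sep} makes the range \eqref{kappa} nonempty and ensures $\tau\leqslant\Delta/10$ and $|NP|_\infty\leqslant\Delta^2/32$.

For $\kappa$ in that range, $W:=N-\kappa I$ is negative definite. For $a\not\sim b$, (i) and Lemma~\ref{lem:corr} give
\[
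S_{ab}\geqslant\tfrac12|v|^2-2\tau|v|-3\tau^2\geqslant\tfrac14\Delta^2\geqslant4\big(|NP|_\infty+\kappa/m\big)\geqslant4|WP|_\infty .
\]
Lemma~\ref{lem:det}, applied to $A=\hL-\hG-\kappa I$, proves Theorem~\ref{thm:adapt}. Theorem~\ref{thm:main} follows because the penalty is constant on $\cC_K$. \qed

\subsection{Proof of Lemma \ref{lem:det}: the recovery criterion}

Let $B\in\cC\setminus\{P\}$. As $B$ is stochastic and positive semidefinite, its eigenvalues lie in $[0,1]$, so $B-B^2\succcurlyeq0$. The matrix in \eqref{key} is therefore positive semidefinite and nonzero, and its inner product with $W$ is negative. Since $\langle W,BP\rangle=\langle W,PB\rangle=\langle WP,B\rangle$ and $\langle W,P\rangle=\langle WP,P\rangle$, this reads
\[
\langle W,B-P\rangle<2\langle WP,B-P\rangle=2\sum_{a,b}(B-P)_{ab}\big[(WP)_{ab}-(WP)_{aa}\big].
\]
The equality holds because the rows of $B-P$ sum to zero. For the same reason, and by symmetry, $f$ does not contribute to $\langle A,B-P\rangle$. If $a\sim b$, columns $a$ and $b$ of $P$ coincide and the bracket vanishes. If $a\not\sim b$, then $(B-P)_{ab}=B_{ab}\geqslant0$. Hence
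\[
\langle A,B-P\rangle<\sum_{a\not\sim b}B_{ab}\big(4|WP|_\infty-S_{ab}\big)\leqslant0,
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:event}: the good event}

We use the three tail bounds of Lemma~\ref{lem:tails} below, first with $t=4\log n$.

(i) For each $a$ there are at most $9n^2/2$ unordered pairs $y,y'$, and each difference $w=y-y'$ is independent of $E_a$. Apply \eqref{lin} to $\langle E_a,w\rangle$ conditionally on $w$, and add $|\langle r_a,w\rangle|\leqslant\delta|w|$. The total failure probability is at most $9/n$.

(ii) By \eqref{norm}, all $|E_a|$ are at most $2\gamma+4\sigma\sqrt{\log n}$, except with probability $2/n^3$.

(iii) With $e_a$ the coordinate vectors, $(HP)_{ab}=e_a^TH(Pe_b)$ and $|Pe_b|\leqslant1/\sqrt m$. Apply \eqref{chaos} to the $n^2$ entries. The failure probability is at most $2/n^2$.

(iv) Now take $t=4n$. Fix a unit vector $x\in\R^n$ and let $u_k:=\sum_{a\in G_k}x_ar_a$. Then $|u_k|^2\leqslant\omega^2\sum_{a\in G_k}x_a^2$, so $\sum_k|u_k|^2\leqslant\omega^2$. Moreover
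\[
x^TFx=\sum_k|u_k|^2+2\sum_k\sum_{a\in G_k}\langle E_a,x_au_k\rangle,\qquad \sum_k\sum_{a\in G_k}|x_au_k|^2\leqslant\omega^2 .
\]
By \eqref{lin} and \eqref{chaos}, except with probability $4e^{-t}$,
\[
|x^T(H+F)x|\leqslant8(\cV^2\sqrt t+\sigma^2t)+\omega^2+2\sigma\omega\sqrt{2t}\lesssim\cV^2\sqrt n+\sigma^2n+\omega^2 .
\]
There is a set $\mathcal X$ of at most $9^n$ unit vectors such that $|T|_{op}\leqslant2\max_{x\in\mathcal X}|x^TTx|$ for every symmetric $n\times n$ matrix $T$ \cite[Lemmas~5.2 and~5.4]{vershynin}. A union bound over $\mathcal X$ gives (iv).

Finally, $9/n+2/n^3+2/n^2+4(9e^{-4})^n<10/n$ for $n\geqslant6$. \qed

\subsection{Proof of Lemma \ref{lem:corr}: the correction}

We have $R_{ab}=\langle Z_a,r_b\rangle+\langle r_a,Z_b\rangle-\langle r_a,r_b\rangle$, so $|R|_\infty\leqslant3\tau^2$ by (i).

Fix $a\in G_k$. Each $b\in G_k\setminus\{a\}$ has $X_a-X_b=Z_a-Z_b$, hence $V(a,b)\leqslant2\tau$ by (i). There are at least two such $b$, so $V(a,b_1)$ and $V(a,b_2)$ are at most $2\tau$.

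Let $i\in\{1,2\}$, let $G_l$ be the group of $b_i$, and put $v_i:=\mu_k-\mu_l$. If $l\neq k$, pick $c\in G_k\setminus\{a\}$ and $d\in G_l\setminus\{b_i\}$, and let $w:=X_c-X_d=v_i+Z_c-Z_d$. By (i), (ii) and $V(a,b_i)\leqslant2\tau$,
\[
|v_i|^2-2\tau|v_i|\leqslant\langle v_i,w\rangle=\langle X_a-X_{b_i},w\rangle-\langle Z_a-Z_{b_i},w\rangle\leqslant4\tau|w|\leqslant4\tau(|v_i|+2L).
\]
Since $6\tau|v_i|\leqslant|v_i|^2/2+18\tau^2$ and $\tau\leqslant L$, we get $|v_i|^2\leqslant52\,\tau L$. This also holds if $l=k$. In particular $|v_i|\leqslant8L$, and $y_i:=\mu_k-X_{b_i}=v_i-Z_{b_i}$ has norm at most $9L$.

Expanding $\hG_{aa}=\langle Z_a+y_1,Z_a+y_2\rangle$ gives
\[
\hG_{aa}-|E_a|^2=R_{aa}+\langle v_1,v_2\rangle+\langle Z_a,y_1\rangle+\langle Z_a,y_2\rangle-\langle Z_{b_1},y_2\rangle-\langle Z_{b_2},v_1\rangle .
\]
The indices $a,b_1,b_2$ are distinct, so (i) applies to the last four terms. Thus $|D_{aa}|\leqslant(3+52+9+9+9+8)\,\tau L=90\,\tau L$. \qed

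\subsection{Proof of Proposition \ref{prop:counter}: the counterexample}

Number the groups so that $|G_1|=M$ and $|G_2|=m$, and let $\mu_k:=(k-1)\Delta$. Place $\lfloor M/2\rfloor$ points of $G_1$ at $-\delta$ and the other $j:=\lceil M/2\rceil$ at $\delta$. For $k\geqslant2$, place all of $G_k$ at $\mu_k$. Then $\omega^2=M\delta^2$. On the line $V(a,b)=|X_a-X_b|$, and every point coincides with another one. So $X_{b_1}=X_a$ for all $a$, and $\hG=0$.

If $B\in\cC_K$ is the projection associated with a partition, then $\tr\hL-\langle\hL,B\rangle$ is the within-group sum of squares of that partition. For $\cG$ it equals $4\delta^2j(M-j)/M\geqslant M\delta^2/2$. After moving the $j$ points at $\delta$ into $G_2$, it equals $(\Delta-\delta)^2jm/(j+m)<m\Delta^2$. The second partition is strictly better when $m\Delta^2\leqslant M\delta^2/2$. \qed

\medskip\noindent
The absence of noise is inessential. If Gaussian noise of variance $s^2$ is added, then $\hG\to0$ as $s\to0$, and the strict inequality persists with probability tending to one.

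\section{Subgaussian tail bounds}\label{app:subg}

\begin{lemma}\label{lem:tails}
Fix $t>0$, vectors $w_1,\dots,w_n\in\R^p$, an index $b$, and unit vectors $x,y\in\R^n$. Each of the following inequalities fails with probability at most $2e^{-t}$:
\begin{align}
\Big|\sum_a\langle E_a,w_a\rangle\Big|&\leqslant\sigma\Big(2t\sum_a|w_a|^2\Big)^{1/2},\label{lin}\\
|E_b|^2&\leqslant2\gamma^2+4\sigma^2t,\label{norm}\\
|x^THy|&\leqslant8(\cV^2\sqrt t+\sigma^2t).\label{chaos}
\end{align}
\end{lemma}

\begin{proof}
Assume $\sigma>0$, as otherwise all $E_a$ vanish. By independence, the sum in \eqref{lin} has moment generating function at most $\exp(\lambda^2\sigma^2\sum_a|w_a|^2/2)$, so \eqref{lin} is Chernoff's bound.

Let $U\sim\subg(\Sigma)$ with $|\Sigma|_{op}\leqslant1/2$, and let $g$ be an independent standard Gaussian vector. Since $-\log(1-s)\leqslant2s$ on $[0,1/2]$,
\begin{equation}\label{gauss}
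\E e^{|U|^2/2}=\E e^{\langle g,U\rangle}\leqslant\E e^{g^T\Sigma g/2}=\det(I-\Sigma)^{-1/2}\leqslant e^{\tr\Sigma}.
\end{equation}
Markov's inequality with $U=E_b/(\sqrt2\,\sigma)$ gives \eqref{norm}.

For $J\subset[n]$, let $U:=\sum_{a\in J}x_aE_a$ and $U':=\sum_{a\notin J}y_aE_a$. These vectors are independent. They are $\subg(\Sigma)$ and $\subg(\Sigma')$ for $\Sigma:=\sum_{a\in J}x_a^2\Sigma_a$ and $\Sigma':=\sum_{a\notin J}y_a^2\Sigma_a$, and both matrices have operator norm at most $\sigma^2$ and Frobenius norm at most $\cV^2$. For $|\lambda|\leqslant1/(2\sigma^2)$, integrating over $U'$ and then using \eqref{gauss} gives
\[
\E e^{\lambda\langle U,U'\rangle}\leqslant\E e^{|\lambda(\Sigma')^{1/2}U|^2/2}\leqslant e^{\lambda^2\tr(\Sigma\Sigma')}\leqslant e^{\lambda^2\cV^4}.
\]
The average of $\langle U,U'\rangle$ over all subsets $J$ is $Y:=x^THy/4$, so $\E e^{\lambda Y}\leqslant e^{\lambda^2\cV^4}$ by convexity. For $0<\lambda\leqslant1/(2\sigma^2)$, Markov's inequality gives $|Y|\leqslant\lambda\cV^4+t/\lambda$ except with probability $2e^{-t}$. The choice $1/\lambda=2\sigma^2+\cV^2/\sqrt t$ yields \eqref{chaos}.
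\end{proof}

\end{document}
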